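# Approximation of the Continuous Time Input Constrained Linear Quadratic Regulator by One Stored Quadratic Program of Polylogarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how large a convex quadratic program (QP), prepared before the initial state is known, must be to reproduce the infinite horizon continuous-time constrained linear quadratic regulator (CLQR) with error $\varepsilon$. Input constraints are hard and polyhedral, and may be active at the equilibrium. State constraints, if any, are softened by a quadratic penalty. Under stabilizability and detectability assumptions, we prove that for each fixed problem and compact set of feasible initial states, one QP of size polynomial in $\log(1/\varepsilon)$ returns the optimal cost and initial costate to accuracy $\varepsilon$. For bounds on individual inputs we also obtain a size estimate with absolute constants. It is quasi-polynomial in $\log(1/\varepsilon)$, the dimensions, the conditioning and the rate of constraint switching. In a scalar example, every fixed grid or basis needs at least order $\varepsilon^{-1/3}$ parameters, and every QP needs at least order $\log(1/\varepsilon)$ inequalities. We bound the size of the QP, but not the offline effort of finding it.

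*Keywords:* Constrained Linear Quadratic Regulation, Continuous Time Systems, Model Predictive Control, Extended Formulations

## 1. MOTIVATIONS FOR A SINGLE STORED QUADRATIC PROGRAM

Linear model predictive control (MPC) owes much of its success to a division of labor. The matrices of one convex QP are prepared offline, and the measured state enters online as a parameter. In discrete time this QP is the optimal control problem itself. In continuous time it is an approximation, and its size grows with the required accuracy.

Pannocchia et al. (2009) carried this division of labor over to the continuous-time CLQR. They store QPs for successively halved grids and show that piecewise linear inputs give fourth order convergence of the unconstrained cost. Each halving doubles the QP, so the size remains a power of $1/\varepsilon$. This may seem unavoidable, because the optimal input has corners at times that move with the initial state, and a program prepared in advance must be ready for a corner anywhere.

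We show that this obstacle applies to linear input parameterizations, but not to quadratic programming. For a fixed input constrained problem satisfying Assumption 1 and a compact set of feasible states, one stored QP needs only polynomially many variables and inequalities in the number of correct digits. No online refinement or search for switching times takes place within the optimization.

## 2. PROBLEM DEFINITION

Let $x\in\mathbb R^n$ be the state and $u\in\mathbb R^m$ the input. Let $s(x)=(Gx-g)_+$, with $g\ge0$, be the violation of the soft state constraints, and put $\ell(x,u)=\frac12(x'Qx+u'Ru+|s(x)|^2)$. The CLQR problem is

$$V^*(x_0)=\inf_{\mathbf u}\int_0^\infty\ell(x,u)\,dt\quad\text{s.t. }\dot x=Ax+Bu,\ \ x(0)=x_0,\ \ Du(t)\le d. \tag{1}$$

The input constraints consist of rows $D_1u\le d_1$ with $d_1>0$ and rows $D_2u\le0$. We write $\mathbb X=\{V^*<\infty\}$ and fix a compact set $\mathcal K\subset\mathbb X$.

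*Assumption 1.* $R\succ0$, $Q\succeq0$, the pair $(A,Q)$ is detectable, and $G$ vanishes on its unobservable subspace. There is a gain $\bar K$ with $D_2\bar K=0$ for which $\bar A=A+B\bar K$ is Hurwitz.

For $G=0$ this is the setting of Pannocchia et al. (2009). The unobservable modes are stable and do not affect the cost, so we remove them and take $(A,Q)$ observable. Then for every $\Delta>0$ there is $c_\Delta>0$ such that all trajectories satisfy

$$\int_0^\Delta\ell(x,u)\,dt\ge c_\Delta|x(0)|^2. \tag{2}$$

A *stored QP* is a problem

$$\hat V(x_0)=\min_{\mathbf v}\ \tfrac12\mathbf v'\mathbf H\mathbf v+\mathbf c'\mathbf v\quad\text{s.t. }\mathbf A\mathbf v\le\mathbf b+\mathbf Sx_0, \tag{3}$$

with $\mathbf H\succeq0$ and data independent of $x_0$. Its size is the number of variables plus inequalities. The usual MPC problems take this form when $x_0$ is copied into $\mathbf v$.

Stored QPs for (1) have been obtained from fixed grids and basis functions (Cannon and Kouvaritakis, 2000; Kojima and Morari, 2004; Pannocchia et al., 2009). Other methods adapt the grid to the current state (Pannocchia et al., 2015), integrate the Hamiltonian system (Goebel and Subbotin, 2007), or use Newton iterations in function space (Jones et al., 2026). Geometric convergence is available when the arc structure is known and the junction times are unknowns (Trélat and Mortari, 2026), but the resulting problem is not a stored QP.

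The closest ideas come from extended formulations. Ben-Tal and Nemirovski (2001) approximate a second-order cone of fixed dimension with $O(\log(1/\varepsilon))$ linear inequalities in additional variables. Bogomolov et al. (2015) treat equally spaced points on the moment curve. Scheiderer (2025) represents positively curved semialgebraic convex bodies with Nash-smooth boundary by second-order cones. These results do not cover $V^*$, which is generally not analytic and may involve infinitely many switchings. Convexity alone does not suffice, even in the plane (Fiorini et al., 2012).

Our main result, Theorem 10, gives under Assumption 1 a stored QP that is $\varepsilon$-accurate on $\mathcal K$ and has size at most $C\log^c(1/\varepsilon)$. Here $C$ and $c$ depend on the problem and on $\mathcal K$. To our knowledge, no earlier stored QP for (1) has size below every power of $1/\varepsilon$. Section 3 analyzes the optimal trajectories, Section 4 builds the QP, and Section 5 gives lower bounds. Logarithms are in base two.

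## 3. OPTIMAL TRAJECTORIES, EXACT COST DIFFERENCES AND DISSIPATION ANALYSIS

### 3.1 The Hamiltonian system

The map $\pi(p)=\operatorname{argmin}\{\frac12u'Ru+p'Bu: Du\le d\}$ is continuous and piecewise affine, with $\pi(0)=0$. For $z=(x,p)$, we abbreviate by $\dot z=F(z)$ the system

$$\dot x=Ax+B\pi(p),\qquad\dot p=-A'p-Qx-G's(x). \tag{4}$$

Its flow is $\Phi_t(z)$, and $J_t(z)=\int_0^t\ell(x,\pi(p))\,d\tau$ is the cost accumulated along it.

Let $(x,u)$ be any feasible trajectory. Let $\bar z$ solve (4), with $\bar u=\pi(\bar p)$ and a multiplier $\bar\lambda\ge0$ for the problem defining $\pi$. Throughout, $\delta$ denotes an unbarred quantity minus its barred counterpart. Using $R\bar u+B'\bar p=-D'\bar\lambda$ and complementarity, we obtain

$$\sigma:=\ell(x,u)-\ell(\bar x,\bar u)+\frac d{dt}(\bar p'\delta x)=q+\bar s'(g-Gx)_++\bar\lambda'(d-Du), \tag{5}$$

where $q=\frac12(\delta x'Q\delta x+\delta u'R\delta u+|\delta s|^2)$. All terms on the right are nonnegative. Trajectories of finite cost tend to zero by (2), so every exponentially decaying solution of (4) gives the unique optimal input.

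The following fact is standard when $D_2$ is empty (see Goebel and Subbotin, 2007).

*Lemma 2.* (Optimal trajectories). The set $\mathbb X$ is open and $V^*$ is continuous on it. For sufficiently large $\kappa$, each $x_0\in\mathcal K$ has a costate $p(x_0)$ such that the solution of (4) from $(x_0,p(x_0))$ is optimal and
$$|z(t)|\le\kappa e^{-t/\kappa}\min(1,|x_0|).$$

**Proof.** Near the origin the feedback $\bar K$ is feasible, so $V^*(x)\le C|x|^2$ there. By (2), $V^*(x)\ge c_1|x|^2$ everywhere. Weak compactness in $L^2$ gives existence of optimal inputs and lower semicontinuity of $V^*$. Trajectories of finite cost tend to zero, so $\mathbb X$ is open and the convex function $V^*$ is continuous on it.

Along an optimal trajectory, $V^*$ decreases by at least $c_1|x(t)|^2$ during $[t,t+1]$. Trajectories from $\mathcal K$ therefore enter a small sublevel set within bounded time, after which $V^*$ decreases geometrically. This bounds $x(t)$.

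For each $\tau$, the optimal input minimizes $\int_0^\tau\ell\,dt+V^*(x(\tau))$. The optimality condition of this convex problem yields a solution of (4) on $[0,\tau]$ with $p(\tau)\in\partial V^*(x(\tau))$. Integrating (5) shows that $p(t)\in\partial V^*(x(t))$ for all $t\le\tau$. Near the origin, $0\le V^*\le C|x|^2$ forces $|p|\le4C|x|$. At the earlier times we bound $p$ by integrating (4) backward. A subsequential limit as $\tau\to\infty$ completes the proof. ∎

### 3.2 Number of arcs

An *arc* of a solution of (4) is a time interval during which it stays in one full-dimensional polyhedron on which $\pi$ and $s$ are affine. The next lemma is an instance of the robust non-Zeno property of Shen (2014). We include a short proof.

*Lemma 3.* (Bounded switching). For sufficiently large $\kappa$, every solution of (4) consists of at most $\kappa$ arcs on any interval of unit length.

**Proof.** Choose affine functions $h_i$ such that $\pi$ and $s$ are affine on each cell of the arrangement of hyperplanes $h_i=0$. Consider an open interval $I$ of length at most one on which $h_i(z)\ne0$ for all $i$ outside an index set $\mathcal J$. We bound the number of arcs on $I$ by induction on $|\mathcal J|$.

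Put $y=(h_i(z))_{i\in\mathcal J}$. If $\mathcal J$ is empty or $y\equiv0$, there is one arc, so assume otherwise. The cells compatible with the signs of the other $h_i$ fill a convex set. Across a facet $h_i=0$, the affine pieces of $F$ differ by a multiple of $h_i$. After appending a constant state, we thus have $y=Hz$ and $\dot z=\mathsf Az+O(|y|)$, where $\mathsf A$ is one of finitely many matrices.

Fix $t_0$ in the closure of $I$ and put $y_j=H\mathsf A^jz(t_0)/j!$. Variation of constants, Gronwall's inequality and the Cayley–Hamilton theorem give
$$y(t_0+t)=\sum_{j=0}^{2n}y_jt^j+O\Big(|t|\max_{j\le2n}|y_jt^j|\Big).$$
In particular, $y_0,\dots,y_{2n}$ do not all vanish.

For each $j$ and each sign of $t$, consider the small $t$ at which the $j$th monomial exceeds $4n+2$ times every other one in maximum norm. They form an interval on which a fixed component of $y$ has no zero. We call these intervals safe. The remaining values of $\log|t|$, for $0<|t|\le1$, are covered by boundedly many intervals of bounded length.

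Now cut $I$ greedily. Set $\tau_0=\inf I$, and let $(\tau_j,\tau_{j+1})\subset I$ be the longest interval starting at $\tau_j$ on which some component of $y$ has no zero. It is nonempty because the lowest nonzero monomial dominates near $t=0$. Each $[\tau_j,\tau_{j+1}]$ except the last contains a zero of every component, so a safe interval contains at most two cut points. Hence, for every $t_0$, any sequence of positive distances $|\tau_j-t_0|$, each at most half the previous one, has bounded length.

However, any $2\cdot4^k$ points produce such a sequence of length $k$. Repeatedly divide their convex hull into four equal parts and retain the most populated part. Take a surviving point as $t_0$, and measure its distance to the farther end of each hull. The number of cuts is therefore bounded, and the induction hypothesis applies between them. ∎

### 3.3 Strict dissipation

*Lemma 4.* (Dissipation). There are an integer $t_1\ge0$, a number $\mu\ge0$ and a matrix $W_0\succ0$ with the following property. Put $W(t)=e^{\mu\min(t-t_1,0)}W_0$. For sufficiently large $\kappa$, we have $W(0)\succeq I/\kappa$, and any two trajectories from Lemma 2 satisfy

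$$q+\frac d{dt}(\delta z'W\delta z)=\frac{|\delta z|^2}{\kappa}+|E(t)(\delta z,\delta u,\delta s)|^2,\qquad t\ne t_1. \tag{6}$$

The matrix $E(t)$ is independent of the trajectories, and $\mu$, $\|W_0\|$ and $\|E(t)\|$ are at most $\kappa$.

**Proof.** By Lemma 2, the rows $D_1$ are inactive after some integer time $t_1$. From then on $\bar K'(Ru+B'p)=0$, so
$$\delta\dot p=-\bar A'\delta p-\bar K'R\delta u-Q\delta x-G'\delta s.$$
By observability, choose $H$ such that $\tilde A=A+HQ$ has all its eigenvalues in the open right half plane. Then $\delta\dot x=\tilde A\delta x-HQ\delta x+B\delta u$.

Let $Y,Z\succ0$ solve $\tilde A'Y+Y\tilde A=2I$ and $\bar AZ+Z\bar A'=-2I$, and put $W_1=\operatorname{diag}(Y,Z)$. For $t>t_1$, the derivative of $\delta z'W_1\delta z$ is a quadratic form in $(\delta z,\delta u,\delta s)$. By Young's inequality, this form dominates $|\delta z|^2-Cq$ for some $C$. For $t<t_1$ the same holds after adding $\mu\,\delta z'W_1\delta z$ with $\mu$ large.

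With $W_0=W_1/C$, the left side of (6) is a quadratic form dominating $C^{-1}e^{-\mu t_1}|\delta z|^2$. Subtract $|\delta z|^2/\kappa$ and take a square root. ∎

We now fix an integer $\kappa\ge2$, called the *condition parameter*, for which Lemmas 2–4 hold. We also require it to bound:

- $2n$, $m$, and the numbers of rows of $D$ and $G$;
- the norms of the data and of $R^{-1}$;
- the Lipschitz constants of $\pi$ and $F$.

For a stable plant with $Q\succ0$, these proofs allow $\bar K=0$, $t_1=0$ and $\tilde A=I$. If $\|e^{At}\|\le\kappa_0e^{-t/\kappa_0}$, then $\kappa$ can be taken polynomial in $\kappa_0$, the dimensions, the norms of the data, $\|Q^{-1}\|$, $\|R^{-1}\|$, $\max_{\mathcal K}|x_0|$, and the arc count of Lemma 3.

### 3.4 Evaluation of the flow

Our circuits use NOT gates and two-input AND and OR gates. Digits of real constants may be wired in. The circuits are a tool of the proof and are never run online.

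*Lemma 5.* (Circuits for the flow). Let $P\ge\kappa$ and $|t|\le1/\kappa$. For binary vectors $z$ with $O(P)$ digits and $|z|_\infty\le17\kappa^2$, both $\Phi_t(z)$ and $J_t(z)$ can be computed with error $2^{-P}$ by:

(i) a circuit of depth $C\log P$, where $C$ depends on the problem and on $\kappa$;

(ii) a circuit of size $P^{O(1)}$, with an absolute exponent, if the rows of $D$ are signed unit vectors.

**Proof.** We may multiply $P$ by a constant whenever convenient.

(i) By Lemma 3, the map $(t,z)\mapsto(\Phi_t(z),J_t(z))$ on a box is described by boundedly many matrix exponentials on bounded time intervals. It is therefore definable in the o-minimal structure $\mathbb R_{\rm an}$.

We use the following result (Denef and van den Dries, 1988; van den Dries et al., 1994, Corollary 2.15). Every such map is given piecewise by finitely many terms built from real constants, field operations, roots, and analytic functions restricted to cubes $[-1,1]^k$. The pieces are determined by the signs of finitely many such terms.

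List these terms and their subterms, including $f\pm1$ for each subterm $f$. Outside a closed definable set $\Sigma$ of lower dimension, all are continuous with locally constant sign. The structure $\mathbb R_{\rm an}$ is polynomially bounded. Hence, for $\eta\le1/2$, at distance at least $\eta$ from $\Sigma$ each term is zero or has modulus between $\eta^C$ and $\eta^{-C}$.

The $\eta$-neighborhood of a bounded definable set of lower dimension has volume $O(\eta)$ (Yomdin and Comte, 2004). By averaging, some translate of the lattice of spacing $2^{-P}$ avoids the $\eta$-neighborhood of $\Sigma$, with $\eta=2^{-O(P)}$. Our map is Lipschitz, so it suffices to evaluate it on this lattice.

There each operation magnifies errors by at most $2^{O(P)}$, so $O(P)$ working digits determine all signs and values. After a binary shift and a choice among finitely many expansion points, each operation amounts to summing a Taylor polynomial of degree $O(P)$. Sums and products of $P^{O(1)}$ numbers with $P^{O(1)}$ digits have circuits of depth $O(\log P)$ (Beame et al., 1986). The number of operations is fixed.

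(ii) We give a polynomial time algorithm that works with $O(P)$ digits. It suffices to cover a time span of length $\tau=P^{-c}$, for a large absolute constant $c$, and to repeat. Below, $C$ denotes quantities $P^{O(1)}$ independent of $c$.

On a subinterval $I$, let $\mathcal I$ be interpolation at $2P$ Chebyshev nodes. Starting from the value computed so far, solve $\dot{\hat z}=\mathcal IF(\hat z)$ by Picard iteration, evaluating $\pi$ by projected gradient steps. The iteration contracts because $\|\mathcal I\|=O(\log P)$. Put $\hat u=\mathcal I\pi(\hat p)$ and $\hat s=\mathcal Is(\hat x)$, and form the residuals
$$\dot{\hat x}-A\hat x-B\hat u,\qquad\dot{\hat p}+A'\hat p+Q\hat x+G'\hat s,$$
$$\hat s-s(\hat x),\qquad\hat u-\operatorname{sat}(\hat u-R\hat u-B'\hat p),$$
where sat is the projection onto the input box. Accept $I$ if every component has modulus at most $2^{-P}$ throughout $I$. Otherwise bisect $I$ and treat its halves in order. The test involves only signs of univariate polynomials and takes polynomial time.

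By strong convexity, the last residual and $\hat u-\pi(\hat p)$ have the same norm up to a factor $\kappa^{O(1)}$. Accepted steps thus satisfy $|\dot{\hat z}-F(\hat z)|\le C2^{-P}$, and the error accumulated in the span is at most $C\tau2^{-P}$.

If $I$ lies in an arc of the exact solution, the interpolation errors of that solution are at most $C4^{-P}$. By contraction, all residuals are then at most $C(\tau2^{-P}+4^{-P})$, so $I$ is accepted. Intervals shorter than $4^{-P}$ are also accepted, since their residuals are at most $C|I|$. By Lemma 3 there are only $O(\kappa P)$ rejections. Finally, $J_t$ is obtained by integrating polynomials. ∎

## 4. CONSTRUCTION OF THE STORED QUADRATIC PROGRAM

### 4.1 Main definitions and two elementary factorizations

A *kernel* is a function $S(y,\bar y)$ on a product of two sets. Its nonnegative rank is the least $N$ for which $S=\sum_{i=1}^N\alpha_i(y)\beta_i(\bar y)$ with $\alpha_i,\beta_i\ge0$. Following Yannakakis (1991), we obtain a small program by factoring the gap between $V^*$ and its tangent planes.

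Identity (5) writes this gap as an integral of terms that are easy to factor. On grid intervals without a junction between arcs, quadrature replaces the integral by a short sum. The other intervals are few and short, and we pay for them with the strict dissipation (6).

Fix an integer $L\ge\kappa$. In this section all exponents $O(1)$ are absolute. We set $\Theta=L^C$, with a sufficiently large problem-dependent $C$, when Lemma 5(i) is used, and $\Theta=L^{O(\log L)}$ when Lemma 5(ii) is used.

We write $S_1\trianglerighteq S_2$ if $S_1-S_2$ is uniformly within $L^{O(1)}2^{-L}$ of a kernel of nonnegative rank at most $L^{O(1)}\Theta$. One may add $L^{O(1)}$ such relations with nonnegative weights bounded by $L^{O(1)}$. One may also verify a relation separately on $L^{O(1)}$ rectangles, that is, product sets, which partition the domain.

We first recall the folding construction of Ben-Tal and Nemirovski (2001); see also Hrubeš (2012).

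*Lemma 6.* (Folding). Let $\phi(y)$ be the distance from $y$ to a translate of $h\mathbb Z$. On an interval of length at most $2^kh$, the kernel $(y-\bar y)^2-(\phi(y)-\phi(\bar y))^2$ has nonnegative rank at most $2k+4$. Consequently, $(\delta f)^2\trianglerighteq0$ for every function $f$ bounded by $L^{O(1)}$.

**Proof.** After a translation, the lattice is $h\mathbb Z$ and the interval lies in $[0,2^{k+1}h]$. Then $\phi$ is the composition of the folds $y\mapsto H-|y-H|$ for $H=2^kh,2^{k-1}h,\dots,h/2$. Each fold reduces $(y-\bar y)^2$ by
$$4(y-H)_+(H-\bar y)_++4(H-y)_+(\bar y-H)_+.$$
For the last claim take $h=2^{-L}$. ∎

Part (i) of the next lemma is the argument of Karchmer and Wigderson (1990), whose link with nonnegative rank was noted by Hrubeš (2012). Hrubeš (2020) treats general circuits, but allows an arbitrarily large factor in place of 2. To control this factor we use polynomial fingerprints (Schwartz, 1980).

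*Lemma 7.* (Differences of computed digits). For $\theta:\{0,1\}^b\to\{0,1\}$, the kernel $2\|\xi-\bar\xi\|_1-|\theta(\xi)-\theta(\bar\xi)|$ has nonnegative rank:

(i) $O(b2^k)$, if $\theta$ has a circuit of depth $k$;

(ii) $N^{O(\log N)}$, if $\theta$ has a circuit with $N$ inputs and gates in total.

**Proof.** (i) Move the negations to the inputs and consider the rectangle $\theta(\xi)=1$, $\theta(\bar\xi)=0$. At an OR gate, split it according to the first child that equals one at $\xi$. At an AND gate, use the first child that equals zero at $\bar\xi$. We reach at most $2^k$ rectangles, on each of which a fixed input bit differs. On each, the kernel has nonnegative rank $O(b)$. The reversed case is symmetric, and the two cases with equal outputs are immediate.

(ii) Pad the circuit so that $N=2^k$, and number its wires in order of evaluation, inputs first. Take a finite field with $f$ elements, $2kN\le f\le4kN$. Place the first $t$ wire values, followed by zeros, at the leaves of a binary tree of height $k$. For independent uniform field elements $\omega_1,\dots,\omega_k$, label each node at height $l$ by its left child's label plus $\omega_l$ times its right child's label.

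Let $\chi_t(\xi,\bar\xi)$ be the probability that the two root labels differ. Both $\chi_t$ and $1-\chi_t$ have nonnegative rank at most $f^{k+1}$. By linearity, $\chi_{t+1}=\chi_t$ wherever wire $t+1$ agrees.

Put $\eta=(1-1/f)^k$. We claim that $\chi_t-\eta$ has nonnegative rank at most $kf^{k+1}$ on any rectangle where a fixed wire $j\le t$ differs. Let $e_l$ be the probability that the labels differ at the ancestor of leaf $j$ at height $l$. Thus $e_0=1$ and $e_k=\chi_t$. For fixed $\omega_1,\dots,\omega_{l-1}$, the contribution to $e_l-(1-1/f)e_{l-1}$ is nonnegative, because a nonzero affine function has at most one root. It depends on $\xi$ only through two labels, so its nonnegative rank is at most $f^2$. Summing with weights $(1-1/f)^{k-l}$ proves the claim.

It follows that these kernels have nonnegative rank $N^{O(\log N)}$:
$$\chi_t+|\delta\xi_{t+1}|-\chi_{t+1}\ \ (t<b),\qquad\chi_t-\eta\chi_{t+1}\ \ (t\ge b),\qquad\chi_N-\eta|\delta\theta|.$$
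For the first, split by the values of input $t+1$; it equals $0$ or $\chi_t+(1-\chi_{t+1})$. For the second, split by the inputs of gate $t+1$. If they agree, it equals $(1-\eta)\chi_t$. Otherwise write it as $(\chi_t-\eta)+\eta(1-\chi_{t+1})$ and use the claim. For the third, split by the output and use the claim.

A nonnegative combination of these kernels equals $\|\delta\xi\|_1-\eta^{N-b+1}|\delta\theta|$. Finally, $\eta^N\ge1-kN/f\ge1/2$. ∎

### 4.2 Factorization of the cost gap

Put $r=2n$. Call a function on $\mathbb R^r$ *admissible* if it is a polynomial of degree at most two in $\Phi_t(z)$ and $J_t(z)$, for at most two times $|t|\le1/\kappa$, with coefficients bounded by $L^{O(1)}$.

*Lemma 8.* (Domination by a square). There is $\Gamma=L^{O(1)}$, depending only on $r$ and $L$, with the following property. Suppose that
$$S(z,\bar z)=\alpha(z)+\beta(\bar z)-a(z)'b(\bar z),\qquad|S(z,\bar z)|\le|z-\bar z|^2$$
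on $\mathbb R^r\times\mathbb R^r$, where $\alpha,\beta,a,b$ are admissible and $a,b:\mathbb R^r\to\mathbb R^{2r}$ are 1-Lipschitz. Then $S\trianglerighteq-\Gamma|z-\bar z|^2$ for $z,\bar z\in[-\kappa,\kappa]^r$.

**Proof.** Since $S$ vanishes on the diagonal, every point $c$ satisfies

$$S(z,\bar z)=S(z,c)+S(c,\bar z)-(a(z)-a(c))'(b(\bar z)-b(c)). \tag{7}$$

*Step 1: local models.* We use diagonally shifted grids, as in Chan (1998). Choose powers of two $\rho\in(2r,4r]$ and $\Delta_0\in(2\kappa\rho,4\kappa\rho]$, and let $\Delta_k=2^{-k}\Delta_0$. At level $k$, consider the $\rho$ cubic grids of side $\Delta_k$ shifted by $j\Delta_k/\rho$ in every coordinate, for $0\le j<\rho$.

Each coordinate of $z$ is closer than $\Delta_k/\rho$ to a grid hyperplane for at most two values of $j$. We can therefore choose a grid, depending only on $z$, whose hyperplanes are all at distance at least $\Delta_k/\rho$ from $z$. Let $c_k$ and $\bar c_k$ be the lower corners of the cubes of this grid containing $z$ and $\bar z$. Define
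$$M_k=S(z,c_k)+S(\bar c_k,\bar z)-(a(z)-a(c_k))'(b(\bar z)-b(\bar c_k)).$$
As $c_0=\bar c_0$, identity (7) gives $M_0=S$. Also $|M_L|\le3r\Delta_L^2$ is negligible. It remains to treat $M_k-M_{k+1}$ for $k<L$.

*Step 2: consecutive levels.* Fix the grids chosen at levels $k$ and $k+1$. This gives one of $\rho^2$ rectangles. Encode $(c_k,c_{k+1})$ by the binary digits $\xi$ of the nonnegative cube indices, using $O(L)$ digits per coordinate. Encode $(\bar c_k,\bar c_{k+1})$ by $\bar\xi$ in the same way. Put
$$S_*(\xi)=S(c_k,c_{k+1}),\quad a_*(\xi)=a(c_{k+1})-a(c_k),\quad b_*(\xi)=b(c_{k+1})-b(c_k).$$
Apply (7) to $S(z,c_k)$ with $c=c_{k+1}$, and to $S(\bar c_k,\bar z)$ with $c=\bar c_{k+1}$. Using also $S(c_{k+1},c_k)=a_*(\xi)'b_*(\xi)-S_*(\xi)$, we find
$$\begin{aligned}M_k-M_{k+1}={}&S_*(\bar\xi)-S_*(\xi)+(a(z)-a(c_k))'(b_*(\xi)-b_*(\bar\xi))\\&+(a_*(\bar\xi)-a_*(\xi))'(b(\bar z)-b(\bar c_{k+1})).\end{aligned}$$
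This is a sum of $4r+1$ terms of the form
$$r\Delta_k^2\,\varphi(z)\psi(\bar z)\,(\theta(\xi)-\theta(\bar\xi)),\qquad|\varphi|,|\psi|,|\theta|\le1.$$

By Lemma 5 with $P=O(L)$, each $\theta$ is within $O(2^{-L})$ of $-1+\sum_{i=0}^L2^{-i}\theta_i$, where the digits $\theta_i$ have circuits of depth $C\log L$ or of size $L^{O(1)}$, respectively. The identity
$$2(1\pm\varphi\psi)=(1+\varphi)(1\pm\psi)+(1-\varphi)(1\mp\psi)$$
and Lemma 7 give $\varphi\psi\,\delta\theta_i\trianglerighteq-|\delta\theta_i|\trianglerighteq-2\|\delta\xi\|_1$. Hence

$$M_k-M_{k+1}\trianglerighteq-4r(4r+1)\Delta_k^2\,\|\delta\xi\|_1. \tag{8}$$

*Step 3: from digits to distance.* Consider a bit $\xi_j$ belonging to coordinate $\nu$ of the grid of side $\Delta\in\{\Delta_k,\Delta_{k+1}\}$. Let $y$ be that coordinate of $z$, measured from the origin of the indices in units of $\Delta$. The bit is the parity of $\lfloor y/2^l\rfloor$ for some $l\ge0$. Put
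$$f(y)=\operatorname{dist}(y,\,2^{l-1}+2^{l+1}\mathbb Z)-2^{l-1}.$$
The bit determines whether $f\le0$ or $f\ge0$, and our choice of grid ensures $|f(y)|\ge1/\rho$. On the two rectangles where the bits differ,
$$(f-\bar f)^2-\rho^{-2}=(f^2-\rho^{-2})+2|f||\bar f|+\bar f^2$$
has nonnegative rank at most three. Apply the first part of Lemma 6 there, and its second part where the bits agree. This gives
$$(\delta z_\nu)^2\trianglerighteq(\Delta/\rho)^2|\delta\xi_j|.$$
Insert these relations into (8) and sum over $k$. ∎

*Theorem 9.* (Factorization). On $\mathcal K\times\mathcal K$,
$$\mathcal D(x_0,\bar x_0):=V^*(x_0)-V^*(\bar x_0)-p(\bar x_0)'(x_0-\bar x_0)-\frac{|p(x_0)-p(\bar x_0)|^2}{\kappa}\ \trianglerighteq\ 0.$$

**Proof.** Along the two optimal trajectories put $\tilde\sigma=\sigma+\frac d{dt}(\delta z'W\delta z)$. Integration gives
$$\mathcal D=\int_0^\infty\tilde\sigma\,dt+\delta z(0)'W(0)\delta z(0)-|\delta p(0)|^2/\kappa.$$
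The last two terms together are a sum of squared differences, so Lemma 6 applies to them. At every fixed time $t\neq t_1$, (5), (6) and Lemma 6 give

$$\tilde\sigma(t)\trianglerighteq|\delta z(t)|^2/\kappa. \tag{9}$$

By Lemma 2, the integral beyond time $\kappa L$ is negligible. It thus suffices to treat one stage $[k/\kappa,(k+1)/\kappa]$. Put $\zeta=z(k/\kappa)$. Divide the stage into $N\ge4$ intervals $I$ of length $h=1/(\kappa N)$, with $N=L^{O(1)}$ chosen below, and write $S_I=\int_I\tilde\sigma\,dt$.

For each $x_0$, fix a division of the stage into at most $\kappa$ arcs. Let $\omega_I(x_0)$ be one if a junction lies in the interior of $I$, and zero otherwise. Then $\sum_I\omega_I\le\kappa$.

*Intervals without a junction.* On the rectangle $\omega_I=\bar\omega_I=0$, both trajectories solve affine differential equations on $I$. By the definition of $\sigma$, the function $\tilde\sigma$ then extends analytically from $I$, with bound $\kappa^{O(1)}$, to the disc of radius $1/\kappa$ around its left end. The $L$-point Gauss rule, whose weights are positive, therefore computes $S_I$ with error $L^{O(1)}2^{-L}$.

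At each node $t$, the map $z(t)\mapsto\zeta$ is a backward flow with Lipschitz constant at most $e$. Since $2e^2<15$, Lemma 8 applies to $-|\delta\zeta|^2/15$ as a kernel in $(z(t),\bar z(t))$. It gives $15\Gamma|\delta z(t)|^2\trianglerighteq|\delta\zeta|^2$. With (9), we obtain on this rectangle

$$S_I\trianglerighteq\gamma_1h|\delta\zeta|^2,\qquad\gamma_1=1/(15\kappa\Gamma). \tag{10}$$

*Arbitrary intervals.* Regard
$$S_I=\int_I\delta\ell\,dt+\big[\bar p'\delta x+\delta z'W\delta z\big]_-^+$$
as a kernel in arbitrary initial points $\zeta,\bar\zeta\in\mathbb R^r$. The signs refer to the ends of $I$. We have $\sigma\ge0$, and adding the same expression with the trajectories exchanged gives $-\frac d{d t}(\delta p'\delta x)$. Hence $|S_I|\le\kappa^{O(1)}h|\delta\zeta|^2$.

The terms involving both $\zeta$ and $\bar\zeta$ have the form
$$[\bar z'\Omega(t)z]_-^+=(\bar z_+-\bar z_-)'\Omega_+z_++\bar z_-'(\Omega_+z_+-\Omega_-z_-),$$
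with $\|\Omega\|,\|\dot\Omega\|\le\kappa^{O(1)}$. In each product, one factor has Lipschitz constant $\kappa^{O(1)}h$ and the other $\kappa^{O(1)}$. After balancing the factors, Lemma 8 applies to $S_I/(\kappa^{O(1)}h)$. Thus

$$S_I\trianglerighteq-\gamma_2h|\delta\zeta|^2,\qquad\gamma_2=\kappa^{O(1)}\Gamma. \tag{11}$$

Neither $\gamma_1$ nor $\gamma_2$ depends on $N$.

*Summation.* Use (10) on its rectangle and (11) on the other three. With $\gamma=\gamma_1+\gamma_2$, the sum $\sum_IS_I$ dominates, in the sense of $\trianglerighteq$, the product of $h|\delta\zeta|^2$ and
$$\Big(\frac{\gamma_1N}2-\gamma\sum_I\omega_I\Big)+\Big(\frac{\gamma_1N}2-\gamma\sum_I\bar\omega_I\Big)+\gamma\sum_I\omega_I\bar\omega_I.$$
For $N=2\kappa\lceil\gamma/\gamma_1\rceil$, this last kernel has nonnegative rank at most $N+2$. Nonnegative rank is submultiplicative under pointwise products, so Lemma 6 finishes the proof. ∎

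### 4.3 The offline program and its online use

*Theorem 10.* (One stored QP). Let Assumption 1 hold, let $\mathcal K\subset\mathbb X$ be compact, and let $0<\varepsilon\le1/2$. There is a stored QP, feasible on $\mathcal K$, such that for every $x_0\in\mathcal K$:

(a) $V^*(x_0)-\varepsilon\le\hat V(x_0)\le V^*(x_0)$;

(b) in every minimizer, a fixed subvector $\hat p$ satisfies $|\hat p-p(x_0)|\le\varepsilon$. The input $\hat u$ generated by (4) from $(x_0,\hat p)$ satisfies $D\hat u(t)\le d$ at all times, and is within $\varepsilon$ of the optimal input for $0\le t\le\log(1/\varepsilon)$.

The QP can be chosen with size at most:

(i) $C\log^c(1/\varepsilon)$, where $C$ and $c$ depend on the problem and on $\mathcal K$;

(ii) $\exp\big(C_0\log^2(\kappa\log(1/\varepsilon))\big)$, where $C_0$ is absolute, if the input constraints are bounds on individual inputs.

Its coefficients are rational, and the same bounds hold for their total bit length.

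**Proof.** Theorem 9 gives vectors $\alpha(x),\beta(y)\in\mathbb R_+^N$ with $N\le L^{O(1)}\Theta$ and
$$|\mathcal D(x,y)-\alpha(x)'\beta(y)|\le\eta=L^{O(1)}2^{-L}.$$
Take $\eta$ to be a power of two. Discard zero terms and normalize $\sup\alpha_i=1$, so that $\beta_i\le L^{O(1)}$. For $y\in\mathcal K$ define the affine function
$$\Lambda_y(x,v,p,w)=v-V^*(y)-p(y)'(x-y)+\frac{2p(y)'p-|p(y)|^2}{\kappa}-\beta(y)'w.$$
At the point

$$v=V^*(x)-|p(x)|^2/\kappa,\qquad p=p(x),\qquad w=\alpha(x), \tag{12}$$

we have $|\Lambda_y|\le\eta$ for all $y$. All these points lie in a box $\mathcal B$ with integer bounds $L^{O(1)}$ on $v,p$ and with $0\le w\le1$.

We reduce to finitely many constraints by a volume argument, as in Rothvoß (2013). The coefficient vectors of the $\Lambda_y$ are bounded and span a space of dimension $M\le N+2n+2$. Choose a basis $\Lambda_{y_1},\dots,\Lambda_{y_M}$ whose volume is at least half the supremum. By Cramer's rule, every $\Lambda_y$ is a combination of these with coefficients in $[-2,2]$. Round them to functions $\hat\Lambda_j$ with $O(L)$-digit coefficients that differ from them by at most $\eta$ on $\mathcal K\times\mathcal B$. The stored QP is

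$$\min_{(v,p,w)\in\mathcal B}\ v+|p|^2/\kappa\quad\text{s.t. }|\hat\Lambda_j(x_0,v,p,w)|\le2\eta,\quad j=1,\dots,M. \tag{13}$$

The point (12) with $x=x_0$ is feasible and has cost $V^*(x_0)$. Conversely, every feasible point satisfies $|\Lambda_y|\le6M\eta$ for all $y\in\mathcal K$. Taking $y=x_0$ and using $\beta(x_0)'w\ge0$ gives
$$v+|p|^2/\kappa\ge V^*(x_0)+|p-p(x_0)|^2/\kappa-6M\eta.$$
Therefore $0\le V^*-\hat V\le6M\eta$ and $|\hat p-p(x_0)|^2\le6\kappa M\eta$.

The input $\hat u$ is feasible by the definition of $\pi$. By Gronwall's inequality, its error is at most $\kappa e^{\kappa t}|\hat p-p(x_0)|$. In both cases $M\eta\le2^{-L/2}$ for large $L$. All claims follow with $L=\lceil C\kappa\log(1/\varepsilon)\rceil$, where $C$ is absolute in case (ii). ∎

Since $x_0$ enters (13) linearly, it may itself be a decision variable. For a polytope $\mathcal K$, part (a) thus allows $V^*$ to be used, to accuracy $\varepsilon$, as a terminal cost inside a larger QP. The same program also serves in closed loop.

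*Corollary 11.* (Receding horizon control). Let Assumption 1 hold, fix $\Delta>0$, and let $\mathcal K=\{V^*\le c\}$ with $c>0$. There are $r_0,C>0$ such that the following holds for all sufficiently small $\varepsilon$.

At times $0,\Delta,2\Delta,\dots$, solve (13) at the current state $x$ and apply $\hat u$ for time $\Delta$. If $0<|x|<r_0$, solve at $r_0x/|x|$ instead and multiply $\hat u$ by $|x|/r_0$. At $x=0$ apply zero. From every $x_0\in\mathcal K$, the input constraints hold exactly, $|x(t)|\le Ce^{-t/C}|x_0|$, and the cost is at most $(1+C\varepsilon)V^*(x_0)$.

**Proof.** The set $\mathcal K$ is compact by (2) and lower semicontinuity. By Lemma 2, optimal trajectories from a small ball $|x|\le r_0$ never activate a row with $d_i>0$ or $g_i>0$. Their multiples by factors in $[0,1]$ also solve (4), and are therefore optimal. The applied input is thus feasible and within $\varepsilon|x|/r_0$ of the optimal one.

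Near $\mathcal K$, the subgradients of $V^*$ at $y$ are $O(|y|)$. Hence the cost $\hat J$ of one period and the next state $x^+$ satisfy
$$\hat J+V^*(x^+)\le V^*(x)+O(\varepsilon)|x|^2.$$
By (2), $(1-O(\varepsilon))\hat J\le V^*(x)-V^*(x^+)$. This keeps the sampled states in $\mathcal K$, and summation gives the cost bound. Exponential decay follows from (2), because $V^*$ is comparable to $|x|^2$ on $\mathcal K$. ∎

## 5. CASE STUDY

Consider $\dot x=u$ with $Q=R=1$, $G=0$, $|u|\le1$ and $\mathcal K=[1,2]$. The Hamilton–Jacobi equation gives $V^*(x)=x^2/2$ for $|x|\le1$. For $x_0=1+\tau\in\mathcal K$, the optimal cost and input are
$$V^*(x_0)=(x_0^3+3x_0-1)/6,\qquad u_\tau(t)=-\min(1,e^{\tau-t}).$$

*Theorem 12.* (Third order barrier for linear parameterizations). For every $N$-dimensional subspace $\mathcal S\subset L^2(0,\infty)$, $N\ge1$, there is $x_0\in[1,2]$ at which every feasible input in $\mathcal S$ costs at least $V^*(x_0)+N^{-3}/19200$.

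**Proof.** Let $h=1/(4N)$. For $\tau=h,3h,\dots,1-h$, define
$$f_\tau=e^hu_{\tau-h}-(1+e^h)u_\tau+u_{\tau+h}.$$
This function vanishes outside $[\tau-h,\tau+h]$, and $f_\tau(t)\ge t-\tau+h$ on $[\tau-h,\tau]$. The $2N$ functions are therefore orthogonal, with squared norms at least $h^3/3$.

After normalization, their squared projections on $\mathcal S$ sum to at most $N$. Some $f_\tau$ thus has squared distance at least $h^3/6$ from $\mathcal S$. Since $2(1+e^h)\le5$, one of its three optimal inputs has squared distance at least $h^3/150$. By (5), the excess cost of a feasible input is at least half its squared distance from the optimal input. ∎

This covers fixed uneven grids, holds of any order, basis functions, and linear feedback tails. In particular, fourth order convergence on stored grids cannot hold uniformly in the state for this constrained problem.

*Theorem 13.* (Lower bound for every QP). If a stored QP with $N$ inequalities satisfies $|\hat V-V^*|\le\varepsilon$ on $[1,2]$, then $\varepsilon\ge8^{-N}/216$.

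**Proof.** For each of the $2^N$ complementarity patterns, the optimality conditions define a polyhedron in the state, the variables and the multipliers. Its projection on the state is a closed interval. Linear interpolation between solutions shows that $\hat V$ is quadratic on this interval. One such interval meets $[1,2]$ in length at least $2^{-N}$. There, the third difference of $V^*-\hat V$ with step $h=2^{-N}/3$ equals $h^3$ and is at most $8\varepsilon$. ∎

## 6. CONCLUSIONS

Under Assumption 1, a fixed input constrained continuous-time CLQR can be replaced, on any compact set of feasible states, by one stored QP whose size is polynomial in the number of correct digits. This includes constraints active at the equilibrium and quadratically softened state constraints. For bounds on individual inputs, the size can also be made quasi-polynomial jointly in the number of digits and the condition parameter $\kappa$. The scalar example shows that linear input parameterizations need exponentially many parameters in the number of digits, and that no stored QP can grow less than linearly in it.

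The construction is an existence proof with large exponents, and we do not propose it as a practical solver. An efficient offline construction, the best exponent, a polynomial bound in $\kappa$, and the treatment of hard state constraints remain open.

## REFERENCES

Beame, P.W., Cook, S.A., and Hoover, H.J. (1986). Log depth circuits for division and related problems. *SIAM J. Comput.*, 15(4), 994–1003.

Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26(2), 193–205.

Bogomolov, Y., Fiorini, S., Maksimenko, A., and Pashkovich, K. (2015). Small extended formulations for cyclic polytopes. *Discrete Comput. Geom.*, 53, 809–816.

Cannon, M. and Kouvaritakis, B. (2000). Infinite horizon predictive control of constrained continuous-time linear systems. *Automatica*, 36, 943–955.

Chan, T.M. (1998). Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.*, 20, 359–373.

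Denef, J. and van den Dries, L. (1988). p-adic and real subanalytic sets. *Ann. of Math.*, 128, 79–138.

Fiorini, S., Rothvoß, T., and Tiwary, H.R. (2012). Extended formulations for polygons. *Discrete Comput. Geom.*, 48, 658–668.

Goebel, R. and Subbotin, M. (2007). Continuous time linear quadratic regulator with control constraints via convex duality. *IEEE Trans. Auto. Contr.*, 52(5), 886–892.

Hrubeš, P. (2012). On the nonnegative rank of distance matrices. *Inform. Process. Lett.*, 112(11), 457–461.

Hrubeš, P. (2020). On ε-sensitive monotone computations. *Comput. Complexity*, 29, article 6.

Jones, S.J., Liao-McPherson, D., and Nicotra, M.M. (2026). A semi-smooth Newton method for the constrained optimal control of continuous-time linear systems. arXiv:2605.06991.

Karchmer, M. and Wigderson, A. (1990). Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.*, 3(2), 255–265.

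Kojima, A. and Morari, M. (2004). LQ control for constrained continuous-time systems. *Automatica*, 40, 1143–1155.

Pannocchia, G., Rawlings, J.B., Mayne, D.Q., and Marquardt, W. (2009). Computation of the infinite horizon continuous time constrained linear quadratic regulator. In *Proc. IFAC Symposium on Advanced Control of Chemical Processes*.

Pannocchia, G., Rawlings, J.B., Mayne, D.Q., and Mancuso, G.M. (2015). Whither discrete time model predictive control? *IEEE Trans. Auto. Contr.*, 60(1), 246–252.

Rothvoß, T. (2013). Some 0/1 polytopes need exponential size extended formulations. *Math. Program.*, 142, 255–268.

Scheiderer, C. (2025). Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121.

Schwartz, J.T. (1980). Fast probabilistic algorithms for verification of polynomial identities. *J. ACM*, 27(4), 701–717.

Shen, J. (2014). Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems. *SIAM J. Optim.*, 24(4), 2023–2056.

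Trélat, E. and Mortari, D. (2026). State-constrained optimal control with the theory of functional connections: squared slacks and junction exponents. arXiv:2611.13047.

van den Dries, L., Macintyre, A., and Marker, D. (1994). The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.*, 140, 183–205.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43, 441–466.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer.
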